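\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\CeBH}{{\overline{\textnormal{eBH}}}}
\newcommand{\Cclosed}{\overline{\mathcal{C}}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bE}{\mathbf{E}}

\title{Closure leaves little room for boosting:\\ limits on improving the closed e-Benjamini-Hochberg procedure under arbitrary dependence}
\author{Claude}
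\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The e-Benjamini-Hochberg (eBH) procedure for false discovery rate (FDR) control at level $\alpha$ can be improved by closure. It can also be improved by boosting, which uses the null distribution of the e-values. We show that, for a large number $K$ of arbitrarily dependent e-values, closure uses up almost all of the slack on which boosting relies. Suppose the null e-values are stochastically dominated by a known law with mean one, finite moments of all orders, and a density that is locally bounded below on its support $(0,M)$, where $1/\alpha<M\le\infty$. Then the largest valid boosting factor for closed eBH is $1+O(K^{-q})$ for every $q$. For large $K$ it is exactly one if $M<\infty$. Both tail conditions are necessary. These facts follow from a rigidity theorem for all valid procedures that contain closed eBH, with no symmetry or monotonicity assumed. We also consider independent data from a regular two-groups model whose overall mean differs from $1/\alpha$, such as Gaussian likelihood ratios. There, with probability tending to one, no deterministic uniform improvement that is valid under arbitrary dependence makes even one more discovery than closed eBH.
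\end{abstract}

\tableofcontents

\section{Introduction}

The eBH procedure of \citet{wang2022} controls the FDR for arbitrarily dependent e-values. The same paper showed that when the null distribution of the e-values is known, one may first multiply them by a \emph{boosting factor} larger than one. \citet{xu2025} found a second improvement, the closed eBH ($\CeBH$) procedure, which needs no distributional knowledge. They proposed a boosted version of it, described boosting as orthogonal to closure, and raised the possibility of combining the two for further power.

In this paper, we determine how much that combination can deliver under arbitrary dependence. \citet{sun2026} recently proved that $\CeBH$ is admissible (for $\alpha<1/2$, if a single set is reported) among procedures that are valid for \emph{all} e-values. That result does not restrict boosting, because its proof selects the null distribution in response to the proposed improvement. We fix one continuous null distribution in advance and let the improvement depend on it in any way. When this distribution has full support, the competitors are all the procedures for arbitrarily dependent p-values that contain $\CeBH$. We show that they can make almost no use of what they know.

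\paragraph{Problem setup.}
Fix $\alpha\in(0,1)$ and write $a\coloneqq1/\alpha$. For $A,R\subseteq[K]\coloneqq\{1,\dots,K\}$, let
\[
\FDP_A(R)\coloneqq\frac{|A\cap R|}{|R|\vee1}.
\]
A \emph{procedure} $\Rcal$ measurably maps an input $\be\in[0,\infty)^K$, and possibly an independent random seed, to a discovery set $\Rcal(\be)\subseteq[K]$.

Let $F$ be a distribution on $[0,\infty)$ with mean one that does not depend on $K$, and let $Z\sim F$. The worst-case FDR with null set $A$ is
\[
\FDR^*_A(\Rcal)\coloneqq\sup\ \expect[\FDP_A(\Rcal(\bE))].
\]
The supremum is over all random vectors $\bE$ with $\prob(E_i\ge t)\le\prob(Z\ge t)$ for every $i\in A$ and every $t$. The dependence and the non-null coordinates are unrestricted. We call $\Rcal$ \emph{$F$-valid} if $\FDR^*_A(\Rcal)\le\alpha$ for all $A$.

We call $F$ \emph{regular} if, for some $M\in(a,\infty]$, it is concentrated on $(0,M)$ and has a density $f$ that is bounded away from zero on compact subsets of $(0,M)$. The condition $M>a$ says that a null e-value can be significant by itself. A sequence is \emph{negligible} if it is $O(K^{-q})$ for every $q>0$.

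\paragraph{The closed eBH procedure.}
For nonempty $A$, write $e_A\coloneqq|A|^{-1}\sum_{i\in A}e_i$. The candidate discovery sets are
\begin{equation}\label{eq:candidates}
\Cclosed(\be)\coloneqq\{R\subseteq[K]:\ \FDP_A(R)\le\alpha e_A\text{ for all nonempty }A\subseteq[K]\}.
\end{equation}
The set $\Rcal^\CeBH(\be)$ consists of the $k$ largest entries (ties are broken by index), where $k$ is maximal subject to this set being a candidate. The eBH set $\Rcal^{\textnormal{eBH}}(\be)$ is the largest $R$ whose entries are all at least $aK/|R|$.

An \emph{$F$-improvement} is an $F$-valid procedure whose output always contains $\Rcal^\CeBH(\be)$. Examples are $\CeBH$ itself and the boosted procedure of \citet[Section 5]{xu2025}, when its factors are calibrated for arbitrary dependence.

\paragraph{Contributions.}
We first show that, for any $F$, no fixed boosting factor $b>1$ is valid for $\CeBH$ once $K$ is large (Proposition~\ref{prop:exhaust}). Our main results assume that $F$ is regular with finite moments of all orders, and that $K$ is large.
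\begin{itemize}
\item Every $F$-improvement still obeys the constraints in \eqref{eq:candidates} for $\varepsilon K\le|A|\le K-K^{2/3}$, where $\varepsilon>0$ is fixed (Theorem~\ref{thm:rigid}). This holds on average over the seed, up to a negligible error, for inputs whose entries in $A$ avoid a set of negligible $F$-measure. For bounded $F$, the error and the measure are both zero.
\item The largest valid boosting factor exceeds one by a negligible amount. No valid procedure contains both $\CeBH$ and eBH boosted by a fixed $b>1$ (Corollary~\ref{cor:boost}). The moment condition is necessary for the first of these statements (Proposition~\ref{prop:tails}).
\item In a regular two-groups model with overall mean different from $1/\alpha$, all deterministic $F$-improvements return exactly the $\CeBH$ set with probability tending to one (Theorem~\ref{thm:power}). There are Gaussian models in which they all reject nothing, while a uniform improvement of plain eBH rejects a positive fraction of the hypotheses (Example~\ref{ex:weak}).
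\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:exhaust} identifies inputs on which $\CeBH$ has no slack. Section~\ref{sec:rigid} proves the rigidity theorem. Sections~\ref{sec:boost} and~\ref{sec:power} apply it to boosting and to power. We discuss prior work in Section~\ref{sec:related} and the scope of the results in Section~\ref{sec:conclusion}.

\section{The closed eBH procedure exhausts its level}\label{sec:exhaust}

Boosting helps eBH because eBH makes no use of e-values below $a$. The $\CeBH$ procedure does use them, and on the following inputs it uses them in full.

\begin{lemma}\label{lem:candidate}
Let $r,j\ge1$ and $y=ar/(r+j)$. Suppose that $\be$ consists of
\begin{itemize}
\item $j$ \emph{large} entries, each at least $aK$;
\item $r$ \emph{upper} entries, each at least $y$, any two differing by at most $y$;
\item $K-j-r$ \emph{lower} entries in $[0,y]$.
\end{itemize}
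If the upper and lower entries together have average $y$, then the set $R$ of large and upper entries belongs to $\Cclosed(\be)$.
\end{lemma}
\begin{proof}
If $A$ contains a large entry, then $e_A\ge a$ and its constraint holds. Otherwise, let $A$ contain $s$ upper entries and put $\theta=s/r$. Since $a\FDP_A(R)=\theta y$, we must show that $\sum_{i\in A}(e_i-\theta y)\ge0$.

Let $U$ index the upper entries, and put $t_i=e_i-y$ for $i\in U$. A lower entry satisfies $e_i-\theta y\ge\theta(e_i-y)$. These lower bounds are nonpositive, and over all lower entries they sum to $-\theta\sum_Ut_i$. Hence
\begin{align*}
\sum_{i\in A}(e_i-\theta y)&\ge s(1-\theta)y+(1-\theta)\sum_{U\cap A}t_i-\theta\sum_{U\setminus A}t_i\\
&\ge s(1-\theta)\Big(y+\min_Ut_i-\max_Ut_i\Big)\ge0.
\end{align*}
The second inequality uses $\theta(r-s)=s(1-\theta)$.
\end{proof}

\begin{proposition}\label{prop:exhaust}
For every $F$ with mean one, there are inputs whose null e-values have law exactly $F$ and for which the FDR of $\CeBH$ tends to $\alpha$ as $K\to\infty$. Consequently, for fixed $b>1$, the procedure $\be\mapsto\Rcal^\CeBH(b\be)$ is not $F$-valid when $K$ is large.
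\end{proposition}
\begin{proof}
Every law with mean one is a mixture of laws with mean one and at most two support points \citep[Chapter 14]{kallenberg2002}. Draw a law from such a mixture for $F$, and then draw $m=\lfloor\alpha K/2\rfloor$ null e-values independently from it. Let $x$ be its largest atom, $r$ the number of nulls equal to $x$, and $y'$ the average of the nulls. Almost surely, $r\to\infty$ and $y'\to1$.

Put $k=\lfloor ar/y'\rfloor+1$ and $y=ar/k$, so that $y<y'\le x$. Eventually $y'>0$ and $1\le k-r\le K-m$; when this fails, set the non-nulls to zero. Otherwise give $k-r$ non-nulls a value above $\max(x,aK)$, and give the others the value $y$.

Lemma~\ref{lem:candidate} applies after the nulls are scaled down by $y/y'$. Increasing entries preserves candidacy, so the $k$ largest entries of the actual input form a candidate. Thus $\CeBH$ makes $k+N$ discoveries for some $N\ge0$. The constraint for the set of all entries other than the $k-r$ large ones gives $(r+N)/(k+N)\le\alpha y'$. Both $r/k$ and $\alpha y'$ tend to $\alpha<1$, so $N=o(k)$. The FDP therefore tends to $\alpha$ almost surely, and so does its expectation.

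If $1<b<a$, the second claim is the first one at level $b\alpha$. If $b\ge a$, take $K$ independent nulls and choose $b'\in(1,a)$ for the purpose of a modified construction: draw them from a two-point law as above, keep $m=\lfloor\alpha b'K\rfloor$ of them, and give the other $K-m$ entries the value $aK$. For large $K$ the nulls have average $y'>\alpha b'$. At level $b\alpha\ge1$, the construction then has the following two cases. If $b\alpha y'\ge r/(r+K-m)$ fails, we lower no entry but note that $r/(r+K-m)\le m/K\le\alpha b'<y'$, so it cannot fail. Hence Lemma~\ref{lem:candidate}, applied to $b\be$ after scaling the nulls down, shows that the non-nulls and the $r$ nulls equal to $x$ are candidates together, and the same is true with any number $j\le K-m$ of large non-nulls satisfying $r/(r+j)\le\alpha b'$, the other non-nulls being set to $y/b$ with $y=ar/(r+j)$. Take the smallest such $j$, and make the large values exceed $x$. If $\CeBH$ rejects no further non-null, its FDP is at least $r/(r+j)\to\alpha b'$. If it does, then all entries above $y/b$ are rejected. To cover this last case uniformly, let $b'\uparrow a$ slowly as $K\to\infty$. Then there are $o(K)$ non-nulls, while $r$ is of order $K$, so in both cases the FDP tends to one.
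\end{proof}

This rules out one kind of improvement. The next section treats all of them.

\section{A rigidity theorem for known null distributions}\label{sec:rigid}

From now on, $j\coloneqq\lceil K^{2/3}\rceil$.

\begin{theorem}\label{thm:rigid}
Let $F$ be regular with finite moments of all orders, and fix $\varepsilon\in(0,1)$. There are a negligible sequence $\delta_K$, Borel sets $W_K\subseteq[0,M)$ with $F(W_K)\ge1-\delta_K$, and a number $K_0$, all depending only on $(F,\alpha,\varepsilon)$, such that the following holds. For $K\ge K_0$, every $F$-improvement $\Rcal$ and every $A$ with $\varepsilon K\le|A|\le K-j$ satisfy
\begin{equation}\label{eq:rigid}
\expect[\FDP_A(\Rcal(\be))]\le\alpha(e_A+\delta_K)\quad\text{whenever $e_i\in W_K$ for all $i\in A$},
\end{equation}
and $\FDR_A^*(\Rcal)\ge\alpha(1-\delta_K)$. If $M<\infty$, one may take $\delta_K=0$ and $W_K=[0,M)$.
\end{theorem}

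The expectation in \eqref{eq:rigid} is over the seed only, so it can be dropped for a deterministic procedure. For bounded $F$, the theorem has a simple reading. For null sets of the stated sizes, an improvement that is valid for $F$ is automatically valid for every null law on $[0,M)$ with mean at most one.

\begin{remark}
When $M=\infty$, the map $e\mapsto\prob(Z\ge e)$ is a bijection from $[0,\infty)$ to $(0,1]$, and it turns domination by $F$ into superuniformity. The $F$-valid procedures are then exactly the procedures that control the FDR for arbitrarily dependent p-values in $(0,1]$.
\end{remark}

The proof has three parts. Validity bounds the FDP by an average of functions of the null e-values. Containing $\CeBH$ forces this average to be large on the inputs of Lemma~\ref{lem:candidate}. Those inputs are plentiful enough to determine the functions. We write $h^+$ and $h^-$ for the positive and negative parts of $h$.

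\subsection{An additive bound for valid procedures}

The first lemma adapts the duality argument that \citet{vovk2022} used for p-merging functions.

\begin{lemma}\label{lem:dual}
Let $F$ be regular, $\Rcal$ be $F$-valid, and $|A|=m\ge1$. There are nondecreasing functions $g_{A,i}:[0,M)\to[0,\infty)$, $i\in A$, such that
\[
\frac1m\sum_{i\in A}\int g_{A,i}\,dF\le a\FDR_A^*(\Rcal)
\qquad\text{and}\qquad
a\,\expect[\FDP_A(\Rcal(\be))]\le\frac1m\sum_{i\in A}g_{A,i}(e_i)
\]
for every $\be$ with $e_i<M$ for all $i\in A$.
\end{lemma}
\begin{proof}
For $v\in[0,M)^A$, let $\Phi(v)$ be the supremum of $a\,\expect[\FDP_A(\Rcal(\be))]$ over inputs that agree with $v$ on $A$. Take a finite set $S\subset[0,M)$ containing zero. Consider maximizing $\sum_vq_v\Phi(v)$ over nonnegative $(q_v)_{v\in S^A}$, subject to
\[
\sum_vq_v\ind\{v_i\ge s\}\le\prob(Z\ge s)\qquad(i\in A,\ s\in S).
\]
A feasible $q$, with its missing mass placed at the zero vector, is a joint law with marginals dominated by $F$. So the optimum is at most $a\FDR_A^*(\Rcal)\le1$. Let $\lambda_{i,s}\ge0$ be optimal dual variables. The functions $g_i(x)=m\sum_s\lambda_{i,s}\ind\{x\ge s\}$ satisfy the integral bound, and $m^{-1}\sum_ig_i(v_i)\ge\Phi(v)$ on $S^A$.

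Any nonnegative nondecreasing functions satisfying the integral bound have $g_i(x)\le m/\prob(Z\ge x)<\infty$. The integral bound is closed under pointwise convergence, since each integral is a supremum of finite lower Riemann--Stieltjes sums. By Tychonoff's theorem, the tuples that work for a given $S$ form a compact set. These sets have the finite intersection property, so one tuple works for all $S$.
\end{proof}

\subsection{Functions with nonnegative sums on tight vectors}

Let $y_r\coloneqq ar/(r+j)$. Call $v\in[0,M)^m$ \emph{tight} if, for some $r\ge1$, its average is $y_r$, exactly $r$ of its entries exceed $y_r$, and those entries differ by at most $y_r$. Tightness is preserved by permuting entries and by appending copies of $y_r$. Let $J_K\coloneqq[0,K^{1/4}]\cap[0,M)$.

\begin{lemma}\label{lem:key}
Let $F$ be regular and $\varepsilon\in(0,1)$. There are $\zeta>0$, $\rho\in(0,1)$ and $C<\infty$ such that the following holds for all large $K$ and all $\varepsilon K\le m\le K$. Suppose that $F$-integrable functions $H_1,\dots,H_m:[0,M)\to\mathbb R$ satisfy
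\begin{equation}\label{eq:nonneg}
\sum_iH_i(v_i)\ge0\quad\text{for every tight $v\in[0,M)^m$ with average at least $\zeta$.}
\end{equation}
Put $H=m^{-1}\sum_iH_i$ and $Q=\int H^+dF$. Then:
\begin{enumerate}
\item[(a)] $0\le\sum_iH_i(v_i)\le m\sum_iH(v_i)$ for every $v$ as in \eqref{eq:nonneg};
\item[(b)] $\int_{J_K}H^-dF\le\rho Q$;
\item[(c)] $m^{-1}\sum_iH_i(v_i)\le CK^2\big(Q+\max_iH^+(v_i)\big)$ for every $v\in J_K^m$.
\end{enumerate}
\end{lemma}

Part (b) has no additive error. In its proof every rounding error is a small multiple of $Q$, and this is what makes Theorem~\ref{thm:rigid} exact for bounded $F$.

\begin{proof}
Add the left side of \eqref{eq:nonneg} over the $m$ cyclic shifts of $v$. Each term is nonnegative and the total is $m\sum_iH(v_i)$. This proves (a). In particular, $\sum_iH(v_i)\ge0$ for these $v$.

We will adjust averages with the following \emph{filling device}. Suppose $f\ge f_0>0$ on $[w-t,w+t]$, and let $L\ge2$. Then there are $L$ points $u_l$ in that interval with average $w$ and
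\begin{equation}\label{eq:fill}
\sum_lH^+(u_l)\le\frac{LQ}{tf_0}.
\end{equation}
To see this, let $V$ be uniform on $[-t,t]$ and $\kappa=\lfloor L/2\rfloor/\lceil L/2\rceil\in[1/2,1]$. Take $\lfloor L/2\rfloor$ copies of $w+V$ and $\lceil L/2\rceil$ copies of $w-\kappa V$. Each point has density at most $1/t$, so \eqref{eq:fill} holds in expectation and hence for some value of $V$.

Let $d=\min(a,M-a)/10$. By averaging, choose $x_0\in[a+3d,a+4d]$ with $H^+(x_0)\le C_1Q$, where $C_1$ depends only on $F$ and $\alpha$. All $o(1)$ terms below are uniform in $m$, in the functions $H_i$, and in the points $u,x,z$ in the stated ranges.

\medskip\noindent\emph{Step 1: a rough bound for $u\in[0,a+d]$.}
Put $r=\lceil m/2\rceil$, so that $y_r=a-o(1)$, and $n=\lceil cm\rceil$ for a small constant $c<1/4$. Take $n$ copies of $u$. Add $r-n$ copies of $x_0$ if $u>y_r$, and $r$ copies otherwise. For the overall average to be $y_r$, the remaining entries must have an average $w$ with
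\[
a-w=x_0-a+O(c)+o(1),
\]
where the constant in $O(c)$ depends only on $a$. Fix $c$ so that $w\in[a-5d,a-2d]$ for large $K$, and fill these entries using \eqref{eq:fill} with $t=d$. The resulting vector is tight, and its average is at least $\zeta$ for any $\zeta\le d$. By (a),
\begin{equation}\label{eq:step1}
H^-(u)\le C_0Q\qquad(0\le u\le a+d),
\end{equation}
where $C_0$ depends only on $F$ and $\alpha$.

We now choose $\zeta$. Put
\[
I_+=\int(x-a)^+dF(x),\qquad I_-(\zeta)=\int_0^{a-\zeta}(a-z)\,dF(z).
\]
Since $F$ has mean one, $I_-(\zeta)\to I_++a-1>I_+$ as $\zeta\downarrow0$. Fix $\zeta\in(0,d]$ such that
\[
\rho_0\coloneqq C_0F\big([0,\zeta]\cup[a-\zeta,a+\zeta]\big)+I_+/I_-(\zeta)<1.
\]

Steps 2 and 3 use vectors with $r$ copies of a point $x\in J_K$, $n=m-r-L$ copies of a point $z<x$, and $L=\lceil\sqrt K\rceil$ further entries. The overall average is $y_r$ exactly when the further entries have average
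\[
w_r=z+\varphi(r)/L,\qquad\text{where }\varphi(r)=m(y_r-z)-r(x-z).
\]
We have $|\varphi(r+1)-\varphi(r)|\le am/j+K^{1/4}=o(L)$. So if $w_r$ crosses $\zeta/2$ on a range of $r$, then $w_r=\zeta/2+o(1)$ for some $r$ in that range. For this $r$ we fill the $L$ entries using \eqref{eq:fill} with $t=\zeta/4$. They lie in $[\zeta/8,\zeta]$, and their values of $H^+$ sum to $O(LQ)$.

\medskip\noindent\emph{Step 2: a sharp bound for $z\in[\zeta,a-\zeta]$.}
Take $x=x_0$. Then $\varphi(0)\le-m\zeta$. At $r=\lceil2aj/\zeta\rceil$ we have $y_r\ge a-\zeta/2$, so $\varphi(r)\ge m\zeta/2-O(j)$. Hence a crossing occurs at some $r=O(j)$, where
\[
m(y_r-z)=r(x_0-z)+L(w_r-z).
\]
The right side is $O(j)$. Thus $y_r=z+o(1)$, and $r\ge jy_r/a\ge j\zeta/(2a)$. Since $L=o(j)$, the right side is in fact positive. So $\zeta\le z<y_r<x_0$, and the vector is tight. By (a),
\begin{equation}\label{eq:step2}
H^-(z)\le\frac{rH^+(x_0)+O(LQ)}{n}\le o(1)\,Q.
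\end{equation}

\medskip\noindent\emph{Step 3: a sharp bound for $x\in J_K$ with $x\ge a+\zeta$.}
By averaging, choose $z_0\in[0,a-\zeta]$ with
\[
H^+(z_0)\le(a-z_0)Q/I_-(\zeta).
\]
Take $z=z_0$ and put $p=(a-z_0)/(x-z_0)$, so that $\zeta/x\le p\le a/(a+\zeta)$. Let $\theta=K^{-1/24}$ and $r_\pm=\lfloor(1\pm\theta)pm\rfloor$. For $r\ge r_-$ we have $a-y_r\le aj/r=O(K^{-1/12})$. Therefore
\[
\varphi(r_\pm)=\mp\theta m(a-z_0)(1+o(1)).
\]
As $\theta m/L\to\infty$, a crossing occurs at some $r=(1+o(1))pm$. For this $r$ we have $n>0$ and $\max(z_0,\zeta)<y_r<x$, so the vector is tight. By (a),
\begin{equation}\label{eq:step3}
H^-(x)\le\frac nrH^+(z_0)+O\Big(\frac Lr\Big)Q\le\Big(\frac{x-a}{I_-(\zeta)}+o(1)\,x\Big)Q.
\end{equation}
The second inequality uses $n/r\le(x-a)/(a-z_0)+o(1)x$ and $L/r=o(1)x$.

Now integrate \eqref{eq:step2} and \eqref{eq:step3} over their ranges, and \eqref{eq:step1} over the rest of $J_K$. This gives $\int_{J_K}H^-dF\le(\rho_0+o(1))Q$, which proves (b) with $\rho=(1+\rho_0)/2$.

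\medskip\noindent\emph{Step 4: comparing coordinates.}
Let $D_i=H_i-H$. Suppose that distinct values $u,u'$ occur in a vector $v$ as in \eqref{eq:nonneg}. For $i\ne l$, permute $v$ so that $u$ is in position $i$ and $u'$ is in position $l$. Apply (a) before and after exchanging these two entries to get
\[
|H_i(u)+H_l(u')-H_i(u')-H_l(u)|\le m\sum_kH(v_k).
\]
This also holds for $l=i$. Averaging over $l$ gives $|D_i(u)-D_i(u')|\le m\sum_kH(v_k)$.

The vectors of Step 1 contain $x_0$ together with any given $u\le a+d$. Those of Step 3 contain $z_0$ together with any given $u\in J_K$ with $u\ge a+\zeta$, including $u=x_0$. In each case $\sum_kH(v_k)\le m(H^+(u)+O(Q))$. After at most two comparisons,
\[
|D_i(u)-D_i(z_0)|\le m^2\big(H^+(u)+O(Q)\big)\qquad(u\in J_K).
\]
Since $\sum_iD_i(z_0)=0$, we have $\sum_iH_i(v_i)=\sum_i\{H(v_i)+D_i(v_i)-D_i(z_0)\}$ for any $v\in J_K^m$. This proves (c).
\end{proof}

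\subsection{Proof of Theorem~\ref{thm:rigid}}

An improvement can lower its FDP by rejecting extra non-nulls, so containing $\CeBH$ does not directly bound $\FDP_A$ from below. We deal with this by comparing $A$ with a larger null set $B$, for which those extra rejections are false.

\begin{proof}
Below, $C$ denotes constants depending only on $(F,\alpha,\varepsilon)$. Let
\[
\tau=\expect[Z\ind\{Z>K^{1/4}\}].
\]
This is negligible, and it is zero for large $K$ if $M<\infty$. Put $m=|A|$ and choose $B\supseteq A$ with $|B|=K-j$. For $S\in\{A,B\}$, take the functions of Lemma~\ref{lem:dual}, put $h_{S,i}(x)=g_{S,i}(x)-x$, and let $h_S$ be their average over $i\in S$. Then
\begin{equation}\label{eq:hprops}
\int h_S\,dF\le0,\qquad h_S(x)\ge-x,\qquad h_S(x+t)\ge h_S(x)-t\quad(t\ge0).
\end{equation}

Let $v$ be a tight vector on $A$ with average $y_r$. Extend it to a tight vector $v'$ on $B$ by appending copies of $y_r$. Give the $j$ entries outside $B$ a value larger than $aK$ and than every entry of $v$. By Lemma~\ref{lem:candidate}, $\Rcal$ rejects these $j$ entries, the $r$ entries of $v$ above $y_r$, and some number $N\ge0$ of other entries of $B$. Thus
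\[
\FDP_B=\frac{r+N}{r+j+N}\ge\alpha y_r,\qquad\FDP_A\ge\frac r{r+j+N}.
\]
It follows that $j\FDP_A+r\FDP_B\ge r=(j+r)\alpha y_r$, whatever $N$ is. Take expectations over the seed and apply Lemma~\ref{lem:dual}:
\begin{equation}\label{eq:link}
\frac jm\sum_{i\in A}h_{A,i}(v_i)+\frac r{|B|}\sum_{i\in B}h_{B,i}(v'_i)\ge0.
\end{equation}

\medskip\noindent\emph{The set $B$.}
The same argument with $B$ in place of $A$ shows that the functions $h_{B,i}$ satisfy \eqref{eq:nonneg}. By \eqref{eq:hprops} and Lemma~\ref{lem:key}(b),
\[
\int h_B^+dF\le\int h_B^-dF\le\rho\int h_B^+dF+\tau.
\]
Hence $\int h_B^+dF\le\tau/(1-\rho)$. Let $\sigma=\sup_{[\zeta,a]}h_B^+$. The last property in \eqref{eq:hprops} gives
\[
\int h_B^+dF\ge\tfrac12\,\sigma\min(\sigma,d)\inf_{[\zeta,a+d]}f,
\]
so $\sigma\le C\sqrt\tau$.

\medskip\noindent\emph{The set $A$.}
If $y_r\ge\zeta$, Lemma~\ref{lem:key}(a) on $B$ yields
\[
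\frac1{|B|}\sum_{i\in B}h_{B,i}(v_i')\le\sum_{i\in B}h_B(v_i')\le\sum_{i\in A}h_B^+(v_i)+K\sigma.
\]
Put $\psi=K^2(h_B^++\sigma)$, so that $\int\psi\,dF\le CK^2\sqrt\tau$. By \eqref{eq:link}, the functions $H_i=h_{A,i}+\psi$, $i\in A$, satisfy \eqref{eq:nonneg}. Their average $H=h_A+\psi$ has $h_A^-\le H^-+\psi$ and $H^+\le h_A^++\psi$. So \eqref{eq:hprops} and Lemma~\ref{lem:key}(b) give
\[
\int h_A^+dF\le\int h_A^-dF\le\rho\int h_A^+dF+2\int\psi\,dF+\tau.
\]
We conclude that $\int h_A^+dF$, $\int h_A^-dF$, $\int h_B^+dF$, $\int H^+dF$ and $\sigma$ are all at most
\[
\eta\coloneqq CK^2\sqrt\tau.
\]
In particular, $a\FDR_A^*(\Rcal)\ge1+\int h_A\,dF\ge1-\eta$.

\medskip\noindent\emph{Pointwise bounds.}
Suppose first that $M<\infty$. For large $K$ we have $\eta=0$ and $J_K=[0,M)$. Then $h_A,h_B\le0$ almost everywhere, and by the last property in \eqref{eq:hprops} this holds everywhere on $[0,M)$. So $\psi=0$, and Lemma~\ref{lem:key}(c) gives $\sum_{i\in A}h_{A,i}(e_i)\le0$. By Lemma~\ref{lem:dual}, the theorem holds with $\delta_K=0$.

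Now suppose that $M=\infty$. Put $s=\eta^{1/4}$, which lies in $(0,1]$ for large $K$, and let
\[
W_K=\{u\in J_K:\ F([u,u+s])\ge s^2\}.
\]
Within any interval of length $s$, the points of $J_K\setminus W_K$ have $F$-measure at most $s^2$. (Apply the defining inequality at such points decreasing to their infimum.) Hence $1-F(W_K)\le\tau+(K^{1/4}+1)s$.

For $u\in W_K$ and $S\in\{A,B\}$, \eqref{eq:hprops} gives $(h_S(u)-s)s^2\le\eta=s^4$, so $h_S(u)\le2s$. Therefore $H^+\le CK^2s$ on $W_K$. Since $h_{A,i}\le H_i$, Lemma~\ref{lem:key}(c) gives
\[
\frac1m\sum_{i\in A}h_{A,i}(e_i)\le CK^4s\quad\text{whenever $e_i\in W_K$ for all $i\in A$.}
\]
By Lemma~\ref{lem:dual}, all the claims hold with the negligible sequence $\delta_K=CK^4s$.
\end{proof}

\section{Consequences for boosting}\label{sec:boost}

Let $b_K$ be the supremum of the factors $b\ge1$ for which $\be\mapsto\Rcal^\CeBH(b\be)$ is $F$-valid. For comparison, the boosted eBH procedure $\be\mapsto\Rcal^{\textnormal{eBH}}(b\be)$ is $F$-valid for every $K$ as soon as $\expect[bZ\ind\{bZ\ge a\}]\le1$ \citep{wang2022}. For regular $F$, some $b>1$ meets this condition.

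\begin{corollary}\label{cor:boost}
Let $F$ be regular with finite moments of all orders.
\begin{enumerate}
\item[(i)] The sequence $b_K-1$ is negligible. If $M<\infty$, then $b_K=1$ for all large $K$.
\item[(ii)] For fixed $b>1$ and large $K$, no $F$-valid procedure contains both $\Rcal^\CeBH(\be)$ and $\Rcal^{\textnormal{eBH}}(b\be)$ for all $\be$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:rigid} with $\varepsilon=1/4$. By regularity, there is a constant $C$ such that for large $K$ and every $u_0\in[a/8,a]$, the set $W_K$ contains a point $u\in[u_0,u_0+C\delta_K]$. Give all entries in $A$ the value $u$, and all others the value $aK$. If $|A|$ is in the range of the theorem and an $F$-improvement rejects everything on this input, then \eqref{eq:rigid} gives
\begin{equation}\label{eq:all}
a|A|/K\le u_0+(C+1)\delta_K.
\end{equation}
Write $b'=\min(b,2)$.

For (i), let $b\ge1$ be a valid factor, so that $\be\mapsto\Rcal^\CeBH(b\be)$ is an $F$-improvement. Take $|A|=\lfloor K/2\rfloor$ and $u_0=a|A|/(b'K)$. Then $[K]\in\Cclosed(b\be)$, and \eqref{eq:all} gives $b'-1=O(\delta_K)$ uniformly in $b$.

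For (ii), take $|A|=K-j$ and $u_0=a/b'$. Boosted eBH rejects everything, and \eqref{eq:all} fails for large $K$.
\end{proof}

One source of slack does survive closure: an e-value larger than $aK$ is no more useful than $aK$. This shows that our tail conditions cannot be weakened.

\begin{proposition}\label{prop:tails}
For every $F$ with mean one, $b_K\ge1+\expect[(Z-aK)^+]$. Hence, for regular $F$, the sequence $b_K-1$ is negligible if and only if all moments of $F$ are finite. It is eventually zero if and only if $M<\infty$.
\end{proposition}
\begin{proof}
Let $b=1/\expect[\min(Z,aK)]$, which is at least $1+\expect[(Z-aK)^+]$. Every $R\in\Cclosed(b\be)$ satisfies
\[
\FDP_A(R)\le\frac{\alpha b}{|A|}\sum_{i\in A}\min(e_i,aK),
\]
because the right side is at least one whenever an entry is truncated. Taking expectations shows that $b$ is a valid factor.

Next, $\prob(Z\ge2aK)\le\expect[(Z-aK)^+]$. So if $b_K-1$ is negligible, all moments are finite. If $b_K=1$, then $Z\le aK$ almost surely. The converses are Corollary~\ref{cor:boost}(i).
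\end{proof}

The proof of Corollary~\ref{cor:boost}(i) used only regularity and the conclusion of Theorem~\ref{thm:rigid}. The same tail conditions are therefore necessary for that conclusion.

\section{Consequences for power}\label{sec:power}

Theorem~\ref{thm:rigid} leaves out very small and very large sets $A$, and it allows a negligible error. We now show that on two-groups data neither freedom yields a discovery. Independence is assumed only for the data on which power is measured. The procedures must still be valid under arbitrary dependence.

\begin{theorem}\label{thm:power}
Let $F$ be regular with finite moments of all orders, and let $F_1\ll F$ be a distribution with $dF_1/dF\in L^2(F)$. Suppose that both have bounded Lebesgue densities and give mass $o(t)$ to $[0,t]$ as $t\downarrow0$. Fix $\pi_0\in(0,1]$. Let $E_1,\dots,E_K$ be independent, with $\lfloor\pi_0K\rfloor$ of them distributed as $F$ and the rest as $F_1$. Suppose that the mean $\bar\mu$ of $G=\pi_0F+(1-\pi_0)F_1$ differs from $1/\alpha$.

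Then there are events of probability tending to one on which
\[
\Rcal(\bE)=\Rcal^\CeBH(\bE)\quad\text{for every deterministic $F$-improvement $\Rcal$.}
\]
\end{theorem}
\begin{proof}
The mean $\bar\mu$ is finite by the Cauchy--Schwarz inequality. Put $\gamma=G([0,1])\in(0,1)$. For any $t>0$, the sum of any $n$ entries is at most $nt+\sum_i(E_i-t)^+$. By the law of large numbers, we can therefore fix $c\in(0,(1-\gamma)/2)$ such that the following hold with probability tending to one:
\begin{itemize}
\item any set of at most $cK$ entries has sum at most $(a-1)\gamma K/4$;
\item every set of at least $K-j$ entries has average $\bar\mu+o(1)$;
\item $(\gamma+o(1))K$ entries are at most one.
\end{itemize}
Fix $\varepsilon\in(0,\gamma/2)$, and take $\delta_K$ and $W_K$ from Theorem~\ref{thm:rigid}. Rank the entries in increasing order; there are almost surely no ties. For $1\le s\le k\le K$ and $0\le n\le K-k$, let $A(k,s,n)$ be the set of entries with ranks
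\[
\{1,\dots,n\}\cup\{K-k+1,\dots,K-k+s\}.
\]
We need three more events.

\medskip\noindent\emph{(E1) Every entry lies in $W_K$.} By the Cauchy--Schwarz inequality, this fails with probability $O(K\sqrt{\delta_K})$.

\medskip\noindent\emph{(E2) $|E_{A(k,s,n)}-as/k|>\delta_K$ for all $(k,s,n)$.} Fix a triple and all entries but $E_i$. The sum over $A(k,s,n)$ is a continuous nondecreasing function of $E_i$, with slope one wherever $i\in A(k,s,n)$. The values of $E_i$ for which $i\in A(k,s,n)$ and the inequality fails thus have Lebesgue measure at most $2K\delta_K$. Since the densities are bounded, a union bound over $i$ and the triples gives failure probability $O(K^5\delta_K)$.

\medskip\noindent\emph{(E3) The $i$th smallest entry is at least $2ai/(cK)$ for all $i\le\varepsilon K$.} Each entry falls below this threshold with probability at most $\kappa i/K$, where $\kappa=\kappa(\varepsilon)\to0$ as $\varepsilon\to0$. The failure probability is at most
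\[
\sum_{1\le i\le\varepsilon K}\binom Ki(\kappa i/K)^i\le\sum_{i\ge1}(3\kappa)^i.
\]

Work on all these events, with $K$ large. Suppose that $R=\Rcal(\bE)$ strictly contains $\Rcal^\CeBH(\bE)$, and put $k=|R|$. In each of three cases we find a set $A$, with size in the range of Theorem~\ref{thm:rigid}, that violates \eqref{eq:rigid}.

If $k\le cK$, take $A=R\cup\{i:E_i\le1\}$. Then $\gamma K/2\le|A|\le K-j$ and $\FDP_A(R)=1$, while $E_A\le1+(a-1)/2<a-\delta_K$.

If $k>cK$ and $\bar\mu<a$, take any $A$ of size $K-j$. Then $\FDP_A(R)\ge1-j/k=1-o(1)$, while $E_A=\bar\mu+o(1)$.

Finally, let $k>cK$ and $\bar\mu>a$. The $k$ largest entries do not form a candidate. Among sets with $s$ of these entries and $n$ others, $A(k,s,n)$ has the smallest average. So by (E2), some $A'=A(k,s,n)$ satisfies
\[
E_{A'}<as/k-\delta_K.
\]
We have $|A'|\le K-j$, since larger sets have average above $a$. We also have $|A'|\ge\varepsilon K$, since otherwise (E3) gives $E_{A'}\ge a|A'|/(cK)\ge as/k$.

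Let $A$ consist of the $s$ smallest entries of $R$ and the $n$ smallest entries other than those. This set has $s+n$ elements, includes the ranks $1,\dots,n$, and has no rank above $K-k+s$. Among such sets $A'$ has the largest average, so $E_A\le E_{A'}$. Since $\FDP_A(R)\ge s/k$, this violates \eqref{eq:rigid}.

The failure probability of our events has limit superior at most $\sum_{i\ge1}(3\kappa(\varepsilon))^i$. Letting $\varepsilon$ tend to zero slowly enough with $K$ completes the proof.
\end{proof}

\begin{example}[Gaussian likelihood ratios]\label{ex:gauss}
Let $E_i=\exp(\mu X_i-\mu^2/2)$ for a fixed $\mu>0$. The $X_i$ are independent, $\mathcal N(0,1)$ under the null and $\mathcal N(\mu,1)$ otherwise. This is the model in which \citet{xu2025} simulate $\CeBH$. Both laws are lognormal and $(dF_1/dF)(x)=x$. So Theorem~\ref{thm:power} applies whenever
\[
\bar\mu=\pi_0+(1-\pi_0)\exp(\mu^2)\ne1/\alpha.
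\]
In particular, their boosted procedure, calibrated for arbitrary dependence, agrees with $\CeBH$ with probability tending to one.
\end{example}

\begin{example}[Closure can block a much larger improvement]\label{ex:weak}
In Example~\ref{ex:gauss}, take $\pi_0<1$ and $\bar\mu<a$. With probability tending to one, the constraint for $A=[K]$ prevents $\CeBH$ from rejecting anything. By Theorem~\ref{thm:power}, the same is true of all its deterministic $F$-improvements.

Plain eBH behaves differently. Let $q=\expect[Z\ind\{Z<a\}]>0$, choose $t>a/(q(1-\pi_0))$, and put $p=\prob(Z\ge t)$. The function
\[
g(x)=x\ind\{x\ge a\}+(q/p)\ind\{x\ge t\}
\]
is nondecreasing with $\expect[g(Z)]=1$, so eBH applied to the $g(E_i)$ is $F$-valid. It contains the original eBH set, all of whose entries are at least $a$. Since $F_1([t,\infty))\ge tp$, with probability tending to one more than $aKp/q$ entries are at least $t$. Each of them has $g(E_i)\ge q/p$, so all are rejected.
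\end{example}

\section{Related work}\label{sec:related}

\paragraph{Closure and admissibility.}
The work of \citet{xu2025} is subsumed by the general e-closure principle of \citet{merged2025}. The closest result to ours is that of \citet{sun2026}. They prove that weighted-mean versions of $\CeBH$ form a complete class for arbitrary e-values, and that the constant-free ones are admissible as simultaneous procedures. With positive weights and $\alpha<1/2$, these remain admissible when a single set is reported. They note that procedures based on p-values are outside their scope.

Like them, we play a supposed gain against inputs on which $\CeBH$ has no slack. Their null laws have a few atoms placed according to that gain. Ours must account for the whole mean of a prescribed continuous law, which is the task of Lemma~\ref{lem:key}. They obtain exact admissibility for every $K$. We compare against a larger class of procedures, but only for large $K$.

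\paragraph{Boosting and other improvements of eBH.}
Following \citet{wang2022}, boosting under partial knowledge of the marginals was studied by \citet{blierwong2024} and \citet{shen2026}. \citet{lee2024} use conditional distributions, which our model does not supply. \citet{ramdas2026} gives an improvement of eBH that is incomparable with $\CeBH$, and calibrates capped averages of e-values under positive dependence. Randomized improvements appear in \citet{xuramdas2023}, \citet{xu2025} and \citet{bai2026}. They are consistent with Theorem~\ref{thm:rigid}, which constrains only the average over the seed.

\paragraph{Fixed marginals and unknown dependence.}
\citet{vovk2022} use duality to represent admissible p-merging functions through calibrators, and Lemma~\ref{lem:dual} follows their idea. Arranging variables with given marginals to have a prescribed sum is the subject of complete mixability \citep{wangwang2011,puccetti2013}. Our filling device is in that spirit. A tight vector must meet a further requirement, which links its average to the number of entries above that average.

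\section{Conclusion}\label{sec:conclusion}

We have shown that, for large $K$, knowing a regular null law with all moments finite leaves almost no room for uniformly improving $\CeBH$ under arbitrary dependence. Such knowledge can still be valuable, as Example~\ref{ex:weak} shows. In the models of Theorem~\ref{thm:power}, however, a deterministic procedure can profit from it only by giving up some $\CeBH$ discoveries on other inputs.

We have not shown exact admissibility for a known null law, since Theorem~\ref{thm:rigid} omits the smallest and largest null sets. The null law is also fixed as $K$ grows, so the closed Benjamini--Yekutieli procedure, whose calibrator is discrete and depends on $K$, is not covered. How much can be gained when validity is required only under positive dependence remains to be determined.

\appendix
\section{Proposition~\ref{prop:exhaust} for factors $b\ge a$}

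The last paragraph of the proof of Proposition~\ref{prop:exhaust} treats $b\ge a$ only loosely. The following argument replaces it for that case. No other result depends on it.

Use $m=K-j$ nulls, with $j=\lceil K^{2/3}\rceil$, drawn from a random law with mean one and at most two atoms as in that proof. Define $x$, $r$ and $y'$ as there, and give the $j$ non-nulls a value above $\max(x,aK)$. Conditionally on the law, $r/K$ tends in probability to a positive limit, and $y'=1+O_{\prob}(K^{-1/2})$. Put $y=ar/(r+j)$, which is at most $a(1-j/K)$. Since $j/K\ge K^{-1/3}$ and $b\ge a$, we have $by'\ge y$ with probability tending to one.

On this event, Lemma~\ref{lem:candidate} applies to $b\bE$ after its null entries are scaled down by $y/(by')$. Hence $\Rcal^\CeBH(b\bE)$ contains at least $r$ nulls, and it contains at most $j$ non-nulls. Its FDP tends to one in probability, so the procedure is not $F$-valid for large $K$. \qed

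\end{document}
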